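\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Optimal control of a cascade of large dams]{Optimal control of a long cascade of large dams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ gates in series, separated by dams of mean capacity $L$.
Release times are independent and have a general distribution at each
gate. Their normalized moments of some order greater than two are
bounded, and their coefficients of variation $\sigma_j$ are bounded
away from zero. A gate is frozen while the dam above it is empty or
the dam below it is full. The mean release times and the division of
the capacity are to be chosen so as to minimize the average frozen
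fraction of time $J$. We prove that as $L\to\infty$, uniformly in $N$,
this problem reduces to a convex problem involving only the $\sigma_j$.
If also $N\to\infty$, at any rate, then
$J\geq(\kappa-o(1))\bar\sigma^2/L$, where $\bar\sigma$ is the mean of
the $\sigma_j$ and $\kappa\in[2,3.46]$ is an absolute constant. This
bound can be attained if and only if the mean of
$|\sigma_{j+1}-\sigma_j|$ tends to zero. In that case we give an
asymptotically optimal control, and we show that in every such control
the capacities and the frozen fractions are proportional to
$\sigma_j$, up to errors that vanish on average.
\end{abstract}
\maketitle

\section{\bf Introduction}
A cascade consists of $N\geq2$ gates and $N-1$ dams. Dam $j$ lies
between gates $j$ and $j+1$ and holds at most $L_j\geq1$ units of
water. The supply above the first gate and the room below the last
gate are unlimited. A gate releases one unit at a time. The time that
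gate $j$ needs for a unit has distribution function $B_j(x/b_j)$,
where $B_j$ has mean 1, and all these times are independent. A gate is
\emph{frozen} while the dam above it is empty or the dam below it is
full. Let $p_j$ be the long-run fraction of time for which gate $j$ is
frozen. The damage is measured by
\[
J=\frac1N\sum_{j=1}^Np_j .
\]

For one large dam with Poisson input, Abramov \cite{A07} minimized a
weighted sum of the probabilities of reaching the lower and the upper
level (see also \cite{A19}). He found that the optimal load is within
$O(1/L)$ of 1, and that only two moments of the output distribution
matter in the limit. The case $N=2$ of our model is the counterpart of
his case of balanced costs, with the input stopped at the upper level
instead of the output accelerated. We ask whether his insensitivity
property survives for arbitrarily many interacting dams, and what the
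optimal control then is.

In queueing language the cascade is a tandem line with finite buffers
and blocking. Minimizing $J$ amounts to maximizing the throughput for
a given total $b_1+\dots+b_N$. We therefore meet the three classical
design problems for such lines: allocation of work, allocation of
buffer space, and ordering of the stations. Much of what is known
about them comes from computation and simulation
\cite{CMMT,HB,HS,HSB}, including the \emph{bowl phenomenon} of Hillier
and Boling. There are also rigorous symmetry and concavity properties
\cite{DLT}, and comparisons of orderings in special cases
\cite{DG,YSS}. For fixed $N$ the heavy traffic limit is a reflected
Brownian motion in a box \cite{DD}, whose stationary law is in general
found numerically already for two dams \cite{DH}. For infinitely many
identical stations, Martin \cite{M02a} proved, under a moment
condition, that the throughput is positive and tends to the service
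rate as the buffers grow. With exponential times this is the
$L$-exclusion process, whose flux is known to exist \cite{S} but has
no known formula for $L\geq2$. For infinite buffers, Wein \cite{W}
derived a square-root rule for the service rates from a product-form
approximation. We know of no asymptotically exact solution of the joint
design problem for lines of unbounded length.

Our control problem is as follows. The functions $B_1,\dots,B_N$ and an
integer $L$ are given. A \emph{control} is a choice, made once and for
all, of means $b_j>0$ and integer capacities $L_j$ with
$\sum L_j\leq(N-1)L$. Let $J^*$ be the infimum of $J$ over controls.
Let $\sigma_j^2$ be the variance of $B_j$, so that $\sigma_j$ is the
coefficient of variation at gate $j$. Throughout the paper $r>2$,
$\sigma_*>0$ and $\sigma^*<\infty$ are fixed, and we assume that
\begin{equation}\label{1.1}
\sigma_j\geq\sigma_*,\qquad
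\Big(\int_0^\infty x^r\,\mathrm{d}B_j(x)\Big)^{1/r}\leq\sigma^*
\qquad(1\leq j\leq N).
\end{equation}
In particular $\sigma_j\leq\sigma^*$. All constants may depend on $r$,
$\sigma_*$ and $\sigma^*$. A bar denotes the arithmetic mean over the
gates or over the dams, and
\[
v=\frac1N\sum_{j=1}^{N-1}|\sigma_{j+1}-\sigma_j| .
\]

Under \eqref{1.1} we obtain the following results.
\smallskip

$\bullet$ As $L\to\infty$, the difference between $LJ^*$ and the value
of a convex problem depending only on $\sigma_1,\dots,\sigma_N$ tends
to zero, \emph{uniformly in $N$}.
\smallskip

$\bullet$ There is an absolute constant $\kappa$ such that
$LJ^*\geq\kappa\bar\sigma^2-o(1)$ as $N,L\to\infty$. Equality holds
asymptotically if and only if $v\to0$. In particular, if the gates may
be permuted, then sorting them by variability is asymptotically
optimal.
\smallskip

$\bullet$ When $N,L\to\infty$ and $v\to0$, every asymptotically optimal
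control satisfies, on average over $j$,
\[
L_j\approx\frac{\sigma_j}{\bar\sigma}L,\qquad
p_j\approx\frac{\kappa\bar\sigma\sigma_j}{L}.
\]

$\bullet$ The throughput of an infinite line of identical gates with
unit means and capacities $L$ is $1-\kappa\sigma^2/L+o(1/L)$.
\smallskip

We do not find $\kappa$ in closed form, but we show that
$2\leq\kappa\leq\frac32\ln10<3.46$. The rule for the capacities does
not involve $\kappa$.

The proofs use no stationary distribution. They start from the
longest-path representation of tandem queues, as in \cite{M02a}. The
last result above is a two-directional analogue of Martin's theorem on
directed percolation near an axis \cite{M04}. The Brownian maximization
that defines $\kappa$ also occurs in the parabolic Anderson model
\cite{CMS}. For the necessity statements we adapt the resampling idea
of van den Berg and Kesten \cite{BK}.

Section 2 expresses $J$ through longest chains and introduces their
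Brownian counterpart. Section 3 proves the uniform approximation as
$L\to\infty$. Section 4 studies the Brownian problem as $N\to\infty$.
The main result is Theorem \ref{main} in Section 5, and Section 6
discusses its consequences and limitations.

\section{\bf The cascade and its characteristics in terms of longest chains}
Let $\xi_{j,k}$, $k\geq1$, be independent with distribution functions
$B_j$. The dams are initially empty, and a unit changes dams when its
release ends. The $k$th release at gate $j$ ends at the time
\[
D(j,k)=b_j\xi_{j,k}+\max\{D(j,k-1),\,D(j-1,k),\,D(j+1,k-L_j)\},
\]
where terms with an index out of range are zero.

A \emph{chain} is a sequence of points $(j,k)$ with steps from $(j,k)$
to $(j,k+1)$, to $(j+1,k)$ or to $(j-1,k+L_{j-1})$. A step between
gates $j$ and $j+1$, in either direction, is a \emph{crossing} of dam
$j$. The crossings divide a chain into \emph{stays} at single gates. By
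the recursion, $D(1,k)$ is the largest sum of the weights
$b_j\xi_{j,i}$ over the points $(j,i)$ of a chain from $(1,1)$ to
$(1,k)$. Also $D(1,k)\leq D(j,k)\leq D(1,k+\sum L_i)$. The
superadditive ergodic theorem therefore gives a constant $\gamma$, the
cycle time, such that
\begin{equation}\label{2.1}
\lim_{k\to\infty}\frac{D(j,k)}k=\gamma\ \text{ a.s.},\qquad
\E D(1,k)\leq k\gamma .
\end{equation}
By the law of large numbers,
\begin{equation}\label{2.2}
p_j=1-\frac{b_j}{\gamma},\qquad J=1-\frac{\bar b}{\gamma}.
\end{equation}
The cycle time is nondecreasing and homogeneous of degree one in $b$.
It does not increase when the cascade is restricted to an interval of
gates, and in particular $\gamma\geq b_j$.

A chain $\pi$ from $(1,1)$ to $(1,k)$ crosses each dam equally often in
the two directions. If it has $|\pi|$ points, then
\begin{equation}\label{2.3}
k=|\pi|+\sum_{\rm crossings}\Big(\frac{L_j}2-1\Big).
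\end{equation}
Hence $(D(1,k)-k)/L$ is the maximum over these chains of
\begin{equation}\label{2.4}
W_L(\pi)=\frac1L\sum_{(j,i)\in\pi}(b_j\xi_{j,i}-1)
-\frac1L\sum_{\rm crossings}\Big(\frac{L_j}2-1\Big).
\end{equation}

We now define the Brownian counterpart of \eqref{2.4}. Let $w_j$,
$j\in\mathbb Z$, be independent standard Wiener processes. A
\emph{design} $(\sigma,s,l)$ consists of nonnegative numbers
$\sigma_j,s_j$ for the gates and $l_j$ for the dams. Here $s_j$ stands
for $L(1-b_j)$ and $l_j$ for $L_j/L$. A \emph{path} $q$ with $m$
crossings consists of an itinerary of gates $j_0,\dots,j_m$ with
$|j_{i+1}-j_i|=1$, and of times $t_0\leq\dots\leq t_{m+1}$. It stays at
$j_i$ during $[t_i,t_{i+1}]$, and its score is
\[
W(q)=\sum_{i=0}^m\Big[\sigma_{j_i}\big(w_{j_i}(t_{i+1})-w_{j_i}(t_i)\big)
-s_{j_i}(t_{i+1}-t_i)\Big]-\frac12\sum_{\rm crossings}l_j .
\]
Let $G_t(x,y)$ be the supremum of $W(q)$ over paths on $[0,t]$ from
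gate $x$ to gate $y$. By superadditivity the limit
\[
\Gamma(\sigma,s,l)=\lim_{t\to\infty}\frac{\E G_t(x,x)}t
=\sup_{t>0}\frac{\E G_t(x,x)}t\in(-\infty,\infty]
\]
exists. It does not depend on $x$, since changing the end gates has
bounded cost. When it is finite, it is also the almost sure limit of
$G_t(x,x)/t$ along the multiples of any fixed time. We call a design
\emph{feasible} if $\Gamma\leq0$.

\begin{lem}\label{basic}
{\rm(i)} $\Gamma$ is convex, lower semicontinuous and positively
homogeneous. It is nondecreasing in each $\sigma_j$ and nonincreasing
in each $s_j$ and $l_j$. It does not increase under restriction to an
interval of gates.

{\rm(ii)} $\Gamma(\sigma,\lambda s,l/\lambda)=\lambda\Gamma(\sigma,s,l)$
for $\lambda>0$.

{\rm(iii)} $\E G_t(x,y)\leq t\Gamma$ for all $t>0$ and all gates $x,y$.
\end{lem}

\begin{proof}
$G_t$ is a supremum of linear functions of the design, and $G_t(x,x)$
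is at least the score of the constant path. With Fatou's lemma this
gives (i), except for monotonicity in $\sigma_j$. That holds because
$\E G_t$ is a convex and even function of $\sigma_j\in\mathbb R$. Part
(ii) is Brownian scaling. For (iii), time reversal gives
$\E G_t(x,y)=\E G_t(y,x)$, and the sum of these two numbers is at most
$\E G_{2t}(x,x)\leq2t\Gamma$.
\end{proof}

Let $\kappa_n$ be the value of $\Gamma$ for $n$ gates with all
$\sigma_j=1$, $s_j=0$ and $l_j=1$. It is nondecreasing in $n$, and we
set $\kappa=\lim\kappa_n$. By Lemma \ref{basic}, a constant design on
$n$ gates has
\begin{equation}\label{2.5}
\Gamma=\frac{\kappa_n\sigma^2}{l}-s .
\end{equation}

\begin{lem}\label{kappa}
$2\leq\kappa\leq\frac32\ln10$.
\end{lem}

\begin{proof}
Let $M_n(t)$ be the largest sum of Wiener increments along a path on
$[0,t]$ with itinerary $1,2,\dots,n$. It is distributed as $\sqrt t$
times the largest eigenvalue of an $n\times n$ GUE matrix \cite{B}, so
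$\E M_n(t)=(2+o(1))\sqrt{nt}$. Lemma \ref{basic}(iii) gives
$t\kappa_n\geq\E M_n(t)-n/2$. Taking $t=n/4$ we get $\kappa\geq2$.

Let $H(k,n)$ be the last passage time of a $k\times n$ array of
independent standard exponential weights. For $0<z<u<1$,
\[
\E\, \mathrm{e}^{(u-z)H(k,n)}\leq\Big(\frac uz\Big)^k\Big(\frac{1-z}{1-u}\Big)^n ;
\]
this consequence of an identity of Rains is \cite[Lemma 3.1]{EJS}. Put
$k=\lfloor tR^2\rfloor$, $z=1-5a/R$, $u=1-a/R$, and let $R\to\infty$.
By Donsker's theorem $(H(k,n)-k)/R$ converges in law to $M_n(t)$, so
$\E\,\mathrm{e}^{4aM_n(t)}\leq5^n\mathrm{e}^{12a^2t}$.

For paths starting at $x$, replace $w_{j_i}$ in the $i$th stay by a
Wiener process indexed by the whole word $(j_0,\dots,j_i)$, with
independent processes for different words. This preserves the means of
the scores and does not decrease the variances of their differences.
By the Sudakov--Fernique inequality \cite{AT}, the expected supremum
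does not decrease. There are at most $2^m$ itineraries with $m$
crossings, so Jensen's inequality gives
\[
\mathrm{e}^{4a\E G_t(x,x)}\leq
\mathrm{e}^{12a^2t}\sum_{m\geq0}2^m5^{m+1}\mathrm{e}^{-2am}.
\]
The series converges for $a>\frac12\ln10$, and then $\kappa_n\leq3a$.
\end{proof}

The Brownian control problem is the convex problem
\begin{equation}\label{2.6}
\mathcal J(\sigma)=\inf\{\bar s:\ \Gamma(\sigma,s,l)\leq0,\ \bar l\leq1\}.
\end{equation}
By Lemma \ref{basic}(ii), $\mathcal J(\sigma)$ is also the infimum of
$\bar s\,\bar l$ over feasible designs. By \eqref{2.5} it is at most
$\kappa(\sigma^*)^2$.

\section{\bf Asymptotic analysis of $J$ for large $L$, uniformly in $N$}
We use the following known bound for greedy lattice animals.

\begin{lem}\label{animal}
(Martin \cite{M02b}.) For each $\rho>2$ there is a constant $c_\rho$
with the following property. Let $X_z\geq0$, $z\in\mathbb Z^2$, be
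independent, with $\|X_z\|_\rho\leq a$ for some $a>0$. Then almost
surely, for all large $k$, the sum of the $X_z$ over any connected set
of at most $k$ points containing the origin is at most $c_\rho ak$.
\end{lem}

Martin's theorem concerns i.i.d.\ weights. It says that the maximal sum
divided by $k$ converges almost surely, to a limit not exceeding an
absolute constant times $\int_0^\infty\PP\{X>x\}^{1/2}\mathrm{d}x$. The
form above follows by dominating the $X_z$ by i.i.d.\ variables with
tail $\min\{1,(a/x)^\rho\}$.

For $t\in L^{-2}\mathbb Z_+$ put
\[
S_j(t)=\frac{b_j}L\sum_{k\leq tL^2}(\xi_{j,k}-1),
\]
and interpolate linearly. For a function $f$ and $\eta>0$, let
$V_\eta(f;I)$ be the supremum of $\sum(|f(u_i')-f(u_i)|-\eta)$ over
finite, possibly empty, families of non-overlapping intervals
$[u_i,u_i']\subset I$. For $f=S_j$ we allow only endpoints in
$L^{-2}\mathbb Z_+$.

\begin{lem}\label{tv}
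Let $0<\eta<1$, $2<r_1<r$ and $b_j\leq1$. Then
$\|V_\eta(S_j;[0,n])\|_{r_1}\leq Cn^2$ for all integers $n,L\geq1$,
where $C=C(\eta,r_1)$. The variable $V_\eta(w_j;[0,n])$ has all moments.
\end{lem}

\begin{proof}
Mark successively the first grid time at which $S_j$ differs by more
than $\eta/2$ from its value at the preceding mark, starting from time
0. Let $\nu$ be the number of marks in $(0,n]$, and let $\Delta$ be the
largest absolute step of $S_j$ there. On the grid, $S_j$ is within
$\eta/2$ of a step function of total variation at most
$\nu(\eta/2+\Delta)$. Hence $V_\eta\leq\nu(\eta/2+\Delta)$.

The gaps between marks are independent. By Kolmogorov's inequality,
each exceeds $\eta^2/(8(\sigma^*)^2)$ with probability at least
$\frac12$. So $\nu$ is dominated by a sum of $Cn$ geometric variables,
and $\|\nu\|_\rho\leq C_\rho n$ for every $\rho$. Also
$\E\Delta^r\leq CnL^{2-r}\leq Cn$. H\"older's inequality gives the
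first claim. The same argument with $\Delta=0$ gives the second.
\end{proof}

\begin{lem}\label{limit}
Fix $N$, and consider a sequence of cascades with $L\to\infty$ and
$\gamma\leq1$. Suppose that $\sigma_j$, $L(1-b_j)$ and $L_j/L$ converge
to the entries of a design. Then this design is feasible.
\end{lem}

\begin{proof}
Fix an integer $t$. By \eqref{1.1}, the invariance principle and the
Skorokhod representation, we may assume that $S_j\to\sigma_jw_j$
uniformly on $[0,t]$, almost surely. Take a path $q$ on $[0,t]$ from
gate 1 to gate 1 whose stays all have positive length. For large $L$
there is a chain from $(1,1)$ to $(1,tL^2)$ with the same itinerary,
whose crossing indices divided by $L^2$ tend to the crossing times of
$q$. Its score \eqref{2.4} tends to $W(q)$. Such paths approximate all
others, so
\[
\liminf\frac{D(1,tL^2)-tL^2}{L}\geq G_t(1,1).
\]
The variables on the left have nonpositive means by \eqref{2.1}. They
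are at least the scores of the constant chains, which have bounded
second moments. Fatou's lemma gives $\E G_t(1,1)\leq0$.
\end{proof}

The next theorem is a converse that is uniform in $N$. It needs
feasibility only on intervals of bounded length.

\begin{thm}\label{local}
For every $\eps\in(0,1)$ there is an integer $n=n(\eps)$, and for every
$M$ there is $L_0=L_0(\eps,M)$, such that the following holds for all
$N$ and all $L\geq L_0$. Let $0\leq s_j,l_j\leq M$, and let
$(\sigma,s,l)$ be feasible on every interval of at most $3n$ gates.
Then the cascade with
\[
b_j=1-\frac{s_j+\eps}L,\qquad L_j=\lceil L(l_j+\eps)\rceil
\]
has $\gamma\leq1$.
\end{thm}

\begin{proof}
Put $\eta=\eps/10$ and assume that $L\geq(M+2)/\eta$. Note that
$L_j\leq(M+2)L$. For any chain $\pi$ let
\[
U(\pi)=\sum_{(j,k)\in\pi}\Big[\frac{b_j(\xi_{j,k}-1)}L-\frac{s_j}{L^2}\Big]
-\sum_{\rm crossings}\Big(\frac{l_j}2+\eta\Big).
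\]
Let $\pi$ go from $(1,1)$ to $(1,TL^2)$ with $m$ crossings. By
\eqref{2.4} we have $W_L(\pi)\leq U(\pi)-\eps|\pi|/L^2-3\eta m$, and by
\eqref{2.3} we have $|\pi|/L^2\geq T-\eta m$. Therefore
\begin{equation}\label{3.1}
W_L(\pi)\leq U(\pi)-10\eta T-2\eta m .
\end{equation}

For integers $a,i\geq0$ consider the box
\[
Q_{a,i}=\{(j,k):\ (a-1)n<j\leq(a+2)n,\ \ inL^2<k\leq(i+1)nL^2\},
\]
where only the gates $1,\dots,N$ are kept. Let $X_{a,i}$ be the maximum
of $\sum(U(\pi')-\eta n)$ over families, possibly empty, of disjoint
chains $\pi'$ in $Q_{a,i}$. We show that $X_{a,i}$ is small, and for
this we may take $i=0$. The constants $C,c>0$ below depend on $\eps$
but not on $M$ or $n$.

First consider Brownian paths in the time interval $[0,n]$ on the gates
of the box. Fix two gates and two times that are multiples of $1/n$.
By Lemma \ref{basic}(iii), the best score between them has nonpositive
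mean. Each score has variance at most $(\sigma^*)^2n$. By Gaussian
concentration \cite{Le}, the best score exceeds $y>0$ with probability
at most $\exp(-y^2/(2(\sigma^*)^2n))$. There are at most $Cn^6$ choices
of gates and times. So, outside an event of probability
$Cn^6\mathrm{e}^{-cn}$, all these best scores are at most $\eta(n-2)$,
and each $\sigma_jw_j$ oscillates by at most $\eta/2$ between
consecutive multiples of $1/n$. Cut an arbitrary path at the first and
last such multiple. An end piece with $m'$ crossings then scores at
most $(m'+1)\eta/2$. Hence every path $q$ with $m$ crossings satisfies
\begin{equation}\label{3.2}
W(q)\leq\eta(n-1)+\eta m/2 .
\end{equation}

To a chain in the box attach the path with the same itinerary whose
stays end at the times $k/L^2$, where $k$ is the last index of the
corresponding stay of the chain. Let the path start at $(k_0-1)/L^2$,
where $k_0$ is the first index of the chain. The starting times of
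corresponding stays differ by at most $(M+2)/L$. Under \eqref{1.1} the
invariance principle is uniform in the $B_j$. So the $S_j$ and $w_j$ of
the box can be coupled in such a way that, with probability tending to
1 as $L\to\infty$, the contributions of corresponding stays always
differ by at most $\eta/2$. In that case \eqref{3.2} gives
$U\leq\eta n$ for every chain in the box. Thus, once $L$ is large in
terms of $\eps$, $n$ and $M$,
\[
\PP\{X_{a,i}>0\}\leq Cn^6\mathrm{e}^{-cn}.
\]

A chain has one more stay than it has crossings, so
$X_{a,0}\leq\sum_jV_\eta(S_j;[0,n])$, the sum being over the gates of
the box. Fix $2<r_2<r_1<r$. Lemma \ref{tv} and H\"older's inequality
give
\[
\|X_{a,i}\|_{r_2}\leq Cn^3\big(Cn^6\mathrm{e}^{-cn}\big)^{1/r_2-1/r_1}.
\]
We choose $n=n(\eps)\geq3$ so that the right-hand side is at most
$\eta/(9c_{r_2})$, and then we choose $L_0$.

Return to the chain $\pi$, with $T$ a multiple of $n$, and cut it into
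pieces as follows. A piece that starts at $(j,k)$, where
$an<j\leq(a+1)n$ and $inL^2<k\leq(i+1)nL^2$, has label $(a,i)$. It
continues for as long as the chain remains in $Q_{a,i}$. The chain
leaves the box either because $i$ increases or after at least $n$
crossings. So the number $P$ of pieces satisfies
$T/n\leq P\leq(T+m)/n$. Consecutive labels differ by at most 2 in $a$
and at most 1 in $i$. The labels therefore lie in a connected set of at
most $3P$ points containing the origin.

The $X_{a,i}$ with $a$ in one residue class modulo 3 are independent.
Apply Lemma \ref{animal} to each class, giving weight zero to all other
points. Almost surely, for all large $T$ and all $\pi$,
\[
U(\pi)\leq\eta nP+\sum_{\text{distinct labels}}X_{a,i}
\leq\eta nP+\eta P\leq2\eta(T+m).
\]
By \eqref{3.1}, $D(1,TL^2)\leq TL^2$ for all large $T$. Hence
$\gamma\leq1$.
\end{proof}

A control need not have bounded values of $Lp_j$ and $L_j/L$. We can
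remove this restriction because $n(\eps)$ does not depend on $M$.

\begin{lem}\label{transfer}
Let $A>0$ and $\eps\in(0,1)$. The following holds for all $N$ when $L$
is large in terms of $A$ and $\eps$.

{\rm(i)} For every feasible design with $\bar s+\bar l\leq A$ there is
a cascade with $LJ\leq\bar s+2\eps$ and with mean capacity at most
$L(\bar l+3\eps)$.

{\rm(ii)} Let a cascade have $\gamma\leq1$, and let $s_j=L(1-b_j)$ and
$l_j=L_j/L$ satisfy $\bar s+\bar l\leq A$. Then there is a feasible
design $(\sigma,s',l')$ with $s_j'\geq s_j$, $l_j'\geq l_j$,
$\bar s'\leq\bar s+3\eps$ and $\bar l'\leq\bar l+3\eps$.
\end{lem}

\begin{proof}
Let $n=n(\eps)$ and $K_0=\sigma^*\sqrt\kappa$. By \eqref{2.5}, a design
in which all $s_j,l_j\geq K_0$ is feasible. Call an index $j$
\emph{large} if $s_j>M$ or $l_j>M$. There are at most $AN/M$ large
indices. To \emph{repair} the design, raise $s_j$ and $l_j$ to at least
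$K_0$ at every index within distance $3n$ of a large one. This adds at
most $2K_0(6n+1)A/M$ to each mean. Fix $M\geq K_0$ so that this is at
most $\eps$. After the repair, any interval of at most $3n$ gates that
contains a large index is feasible. It remains so if the $s_j$ and
$l_j$ are truncated at $M$.

(i) Repair the design and truncate it at $M$. On an interval without
large indices no entry has decreased. So Theorem \ref{local} applies,
and by \eqref{2.2} the resulting cascade has $p_j\leq1-b_j$. This gives
the stated bounds when $L\geq1/\eps$.

(ii) We claim that for large $L$ the design $(\sigma,s+\eps,l+\eps)$ is
feasible on each interval of at most $3n$ gates without large indices.
Otherwise there is a sequence of counterexamples with $L\to\infty$,
with a fixed number of gates, along which $(\sigma,s,l)$ converges. The
limit is feasible by Lemma \ref{limit}, and so is its multiple by
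$1+\eps/(2M)$. Far enough along the sequence, $(\sigma,s+\eps,l+\eps)$
has smaller first entries and larger other entries than this multiple;
here we use $\sigma_j\geq\sigma_*$. It is then feasible, which is a
contradiction.

Now repair the design and add $\eps$ to all $s_j$ and $l_j$. The result
is feasible on every interval of at most $3n$ gates. Keep this design
and $N$ fixed, and apply Theorem \ref{local} to it, with $M$ replaced by
its largest entry and with an auxiliary capacity scale tending to
infinity. Lemma \ref{limit} shows that adding a further $\eps$ to all
$s_j$ and $l_j$ makes it feasible on the whole cascade.
\end{proof}

\begin{thm}\label{insens}
As $L\to\infty$, $LJ^*-\mathcal J(\sigma)\to0$, uniformly in $N\geq2$
and in $B_1,\dots,B_N$ satisfying \eqref{1.1}.
\end{thm}

\begin{proof}
Let $\eps<1/6$. By Lemma \ref{basic}(ii) there is a feasible design
with $\bar l\leq1-3\eps$ and $\bar s\leq\mathcal J/(1-3\eps)+\eps$.
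Lemma \ref{transfer}(i) gives $LJ^*\leq\mathcal J/(1-3\eps)+3\eps$. In
particular $LJ^*$ is bounded for large $L$. Next take a control with
$LJ\leq LJ^*+\eps$, and scale $b$ so that $\gamma=1$. Then
$L(1-b_j)=Lp_j$, and Lemma \ref{transfer}(ii) gives
$\mathcal J\leq(LJ^*+4\eps)(1+3\eps)$.
\end{proof}

\begin{thm}\label{identical}
Let all gates have the same distribution, satisfying \eqref{1.1} and
with variance $\sigma^2$. Let $b_j=1$ and $L_j=L$. Then
$LJ-\kappa_N\sigma^2\to0$ as $L\to\infty$, uniformly in $N$. In
particular the throughput satisfies
\[
\lim_{N\to\infty}\frac1\gamma=1-\frac{\kappa\sigma^2}L+o\Big(\frac1L\Big).
\]
\end{thm}

\begin{proof}
Apply Theorem \ref{local} with $l_j=1-\eps$ and
$s_j=\kappa_N\sigma^2/(1-\eps)$. By homogeneity of $\gamma$, this gives
$LJ\leq\kappa_N\sigma^2/(1-\eps)+\eps$ for large $L$. Conversely, take
a sequence with $L\to\infty$ along which $LJ\to s$ and $N$ is constant
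or tends to infinity. Fix an integer $n\leq\lim N$. The first $n$ gates,
with means $1/\gamma=1-J$, have cycle time at most 1. Lemma \ref{limit}
and \eqref{2.5} give $s\geq\kappa_n\sigma^2$. This proves the first
claim. The limit in $N$ exists because $\gamma$ is monotone in $N$.
\end{proof}

\section{\bf Further asymptotic analysis: long cascades}
In this section we consider designs with
$\sigma_*\leq\sigma_j\leq\sigma^*$.

\begin{thm}\label{lower}
If $2\leq n\leq N\sigma_*/\sigma^*$, then
$\mathcal J(\sigma)\geq\kappa_n(\bar\sigma-n\sigma^*/N)^2$.
\end{thm}

\begin{proof}
Take a feasible design. Regard its restrictions to the $N-n+1$
intervals of $n$ gates as designs on the gates $1,\dots,n$. Their sum
divided by $N$ is feasible by Lemma \ref{basic}(i). Its entries of the
three kinds are at least $\bar\sigma-n\sigma^*/N$, at most $\bar s$ and
at most $\bar l$, respectively. So the constant design with these three
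values is feasible. By \eqref{2.5},
$\bar s\,\bar l\geq\kappa_n(\bar\sigma-n\sigma^*/N)^2$.
\end{proof}

To study equality, we show that an optimal path for the constant design
regularly meets a situation in which it is almost indifferent between
two adjacent gates. For a design that treats these gates differently,
the path can then be improved.

Let $h>0$, $T=3hK$ and $I_i=[3hi,3h(i+1)]$ for $0\leq i<K$. Call a path
\emph{optimal} if it attains $G_T(1,1)$ for the design $(1,0,1)$ on the
gates $1,\dots,n$. Let $G'_T$ be the corresponding supremum for the
design $(1,0,\frac12)$. A path $q$ from gate 1 to gate 1 with $m$
crossings satisfies
\begin{equation}\label{4.1}
m/4\leq G_T'-W(q).
\end{equation}
So nearly optimal paths have finitely many itineraries, and an optimal
path exists by compactness. It can be chosen measurably, for instance
lexicographically.

Let $\Lambda\geq5$, $0<\delta\leq1/100$ and $e=\pm1$. Let $A_{i,j}$ be
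the event that, over the middle third of $I_i$, every optimal path stays
at gate $j$, the increment of $w_j$ is at most $\Lambda+2\delta$, and
the increment of $w_{j+e}$ is at least $\Lambda+1-11\delta$.

\begin{lem}\label{pattern}
There is an absolute constant $h>0$, and there is
$\beta=\beta(\Lambda,\delta)>0$, such that for all $n\geq2$
\[
\liminf_{K\to\infty}\frac1K\sum_{i=0}^{K-1}\sum_{j=1}^n\PP(A_{i,j})\geq\beta .
\]
\end{lem}

\begin{proof}
Let $X_{j,i}=V_{1/20}(w_j;I_i)$. By Lemma \ref{tv} and dominated
convergence, $\|X_{j,i}\|_3\to0$ as $h\to0$. Fix $h\leq1/180$ such that
$c_3\|X_{j,i}\|_3\leq1/200$. Call $(j,i)$ \emph{quiet} if
$\sum_{x\in R}X_{x,i}\leq|R|/20$ for every integer interval $R\ni j$.
Let $F_{i,j}$ be the event that $(j,i)$ is quiet and some optimal path
stays at $j$ throughout $I_i$.

Almost surely $G_T'-G_T(1,1)=(\kappa_n+o(1))T$. By \eqref{4.1} and
Lemma \ref{kappa}, for large $K$ an optimal path has at most
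$15T\leq K/4$ crossings. Cut it into $K$ pieces, one for each $I_i$. At
least $3K/4$ pieces have no crossing. The pairs $(j,i)$ such that piece
$i$ visits gate $j$ form a connected set of at most $2K$ points
containing $(1,0)$. For each piece without crossings whose pair $(j,i)$
is not quiet, add to this set $R_i\times\{i\}$, where $R_i$ is an
interval violating the definition. Put $u=\sum|R_i|$. Lemma
\ref{animal} gives $u/20\leq(2K+u)/200$ for large $K$, so $u<K/4$. Thus
at least $K/2$ of the events $F_{i,j}$ occur, and by Fatou's lemma
\begin{equation}\label{4.2}
\liminf_{K\to\infty}\frac1K\sum_{i,j}\PP(F_{i,j})\geq\frac12 .
\end{equation}

Fix $i$ and $j$. Write $j'=j+e$ and $d=1-9\delta$, and measure time
from the start of $I_i$. Replace the increments of $w_j$ and $w_{j'}$
on $I_i$ by those of two new independent Wiener processes. This
preserves the law of the whole family. Denote the new scores by
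$\widetilde W$. Let $F'$ be the event that the two new processes stay
within $\delta$ of
\[
f_j(t)=\frac{\Lambda t}h,\qquad
f_{j'}(t)=\frac{\Lambda+d}h\,\big|[0,t]\cap[h,2h]\big|,\qquad0\leq t\leq3h,
\]
respectively. It is independent of $F_{i,j}$, and its probability is a
positive number $2\beta$ depending only on $\Lambda$ and $\delta$. We
show that on $F_{i,j}\cap F'$ the event $A_{i,j}$ occurs for the new
family. This gives $\PP(A_{i,j})\geq2\beta\,\PP(F_{i,j})$, and then
\eqref{4.2} proves the lemma. The bounds on the increments follow
directly from $F'$, so it remains to consider the new optimal paths.

Let $q$ be a path within $I_i$ that has $m$ crossings and visits $j$ or
$j'$. By quietness, the absolute values of the old increments over its
stays add up to at most $(m+1)/20+(m+2)/20\leq(m+2)/10$. Let $f(q)$ be
the sum of the increments of $f_j$ and $f_{j'}$ over its stays at $j$
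and $j'$. Then
\begin{equation}\label{4.3}
\widetilde W(q)\leq f(q)+2\delta(m+1)+\frac{m+2}{10}-\frac m2\leq f(q)+1 .
\end{equation}
The term $(m+2)/10$ may be omitted if $q$ visits no third gate.

Let $q_0$ be an old optimal path that stays at $j$ throughout $I_i$,
and let $q_1$ be any new optimal path. We have
\[
\widetilde W(q_1)\geq\widetilde W(q_0)\geq W(q_0)+3\Lambda-2\delta-\tfrac15>W(q_0).
\]
So $q_1$ visits $\{j,j'\}$ during $I_i$. Let $q$ be its part from the
first to the last such visit. Replacing $q$ by a stay at $j$, with at
most two crossings, gives a competitor of $q_0$ for the old scores.
Hence the rest of $q_1$, whose score is unchanged, scores at most
$W(q_0)+\frac65$. It follows that $\widetilde W(q)\geq3\Lambda-2$, and
by \eqref{4.3} that $f(q)\geq3\Lambda-3>2\Lambda+d$. Therefore $q_1$ is
at $j$ at some time $t_1\in[0,h]$ and at some time $t_2\in[2h,3h]$.

Let $m$ be the number of crossings of $q_1$ between these two visits;
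it is even. On this part $f$ is at most $\Lambda(t_2-t_1)/h$, plus $d$
if $j'$ is visited. Staying at $j$ scores at least
$\Lambda(t_2-t_1)/h-2\delta$. By \eqref{4.3}, the advantage of $q_1$
over staying at $j$ is at most
\[
\begin{array}{ll}
d+8\delta-1&\text{if $m=2$ and $j'$ is visited},\\[2pt]
8\delta+\frac4{10}-1&\text{if $m=2$ and $j'$ is not visited},\\[2pt]
d+(2\delta+\frac1{10})(m+2)-\frac m2&\text{if $m\geq4$}.
\end{array}
\]
All three numbers are negative. So $m=0$, and $q_1$ stays at $j$ over
the middle third.
\end{proof}

\begin{thm}\label{rigid}
Let $N\to\infty$ along a sequence of feasible designs with
$\bar l\leq1+o(1)$ and $\bar s\leq\kappa\bar\sigma^2+o(1)$. Then
\[
v\to0,\qquad
\frac1N\sum_j\Big|l_j-\frac{\sigma_j}{\bar\sigma}\Big|\to0,\qquad
\frac1N\sum_j|s_j-\kappa\bar\sigma\sigma_j|\to0 .
\]
\end{thm}

\begin{proof}
Replace $l$ by $\bar\sigma l$ and $s$ by $s/\bar\sigma$, which preserves
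feasibility. View each design from a uniformly chosen gate. The means
are bounded, so every subsequence has a further subsequence along which
$\bar\sigma\to a$ and the shifted designs converge in law. The limit is
a stationary sequence $\omega=(\sigma_j,s_j,l_j)_{j\in\mathbb Z}$ with
\begin{equation}\label{4.4}
\E\sigma_0=a,\qquad\E l_0\leq a,\qquad\E s_0\leq\kappa a .
\end{equation}
Feasibility is a closed condition, so almost surely $\omega$ is feasible
on every finite interval. It suffices to prove that
\begin{equation}\label{4.5}
\sigma_1=\sigma_0,\qquad l_0=\sigma_0,\qquad s_0=\kappa\sigma_0\qquad\text{a.s.}
\end{equation}
Indeed, the means of the nonnegative variables $l_0$ and $s_0$ then
converge to those of the limit. So these variables are uniformly
integrable along the subsequence, and the three averages tend to zero.

Take $\omega$ independent of the Wiener processes, and denote its
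scores by $W_\omega$. Let $q$ be an optimal path as defined before
Lemma \ref{pattern}. Its number of crossings is integrable by
\eqref{4.1}. By Lemma \ref{tv}, so is the sum of its Wiener increments
at each gate. The score is linear in the design, and $q$ is independent
of $\omega$. Hence \eqref{4.4} gives
\[
\E W_\omega(q)\geq a\big(\E G_T(1,1)-\kappa T\big)=aT(\kappa_n-\kappa+o(1)),
\]
where $G_T$ refers to the design $(1,0,1)$. Put
\[
g_j=\sigma_{j+e}(\Lambda+1-11\delta)-\sigma_j(\Lambda+2\delta)
-h(s_{j+e}-s_j)-l_{\min(j,j+e)} .
\]
Whenever $A_{i,j}$ occurs and $g_j>0$, modify $q$ so that it spends the
middle third of $I_i$ at gate $j+e$. This increases $W_\omega$ by at
least $g_j$. For fixed $i$ the events $A_{i,j}$ are disjoint, so the
modifications do not overlap. The modified path uses only the gates
$0,\dots,n+1$. Its expected score is nonpositive, because $\omega$ is
feasible on them. By independence and stationarity,
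\[
0\geq\E W_\omega(q)+\E g_0^+\sum_{i,j}\PP(A_{i,j}).
\]
Divide by $K$ and let $K\to\infty$. Lemma \ref{pattern} gives
$\beta\,\E g_0^+\leq3ha(\kappa-\kappa_n)$. Since $\beta$ does not depend
on $n$, letting $n\to\infty$ shows that $g_0\leq0$ almost surely.

Now let $\delta\to0$, and use both values of $e$. Almost surely, for
$(j,j')=(0,1)$ and $(1,0)$ and for every integer $\Lambda\geq5$,
\[
\Lambda(\sigma_{j'}-\sigma_j)+\sigma_{j'}-h(s_{j'}-s_j)\leq l_0 .
\]
Letting $\Lambda\to\infty$ gives $\sigma_0=\sigma_1$. The inequalities
then say that $l_0\geq\sigma_0+h|s_1-s_0|$. By \eqref{4.4} this forces
$l_0=\sigma_0$ and $s_1=s_0$. Thus $\omega$ is almost surely a constant
design, and \eqref{2.5} gives $s_0\geq\kappa\sigma_0$. Using
\eqref{4.4} once more, we obtain \eqref{4.5}.
\end{proof}

\section{\bf Solution of the control problem}
Theorem \ref{rigid} suggests taking $L_j$ and $1-b_j$ proportional to
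$\sigma_j$. One badly tuned spot can slow down the whole cascade, so we
first smooth the jumps of $\sigma$ from above. Put
\[
\hat\sigma_j=\max_{1\leq i\leq N}\big(\sigma_i-\sqrt v\,|i-j|\big).
\]
Then $\sigma_j\leq\hat\sigma_j\leq\sigma^*$ and
$|\hat\sigma_{j+1}-\hat\sigma_j|\leq\sqrt v$. If $v=0$, then
$\hat\sigma=\sigma$. Otherwise $\hat\sigma_j-\sigma_j$ is at most the
sum of $|\sigma_{i+1}-\sigma_i|$ over $|i-j|\leq\sigma^*/\sqrt v$. In
both cases
\begin{equation}\label{5.1}
\frac1N\sum_j(\hat\sigma_j-\sigma_j)\leq2\sigma^*\sqrt v+v .
\end{equation}
For large $L$ we consider the control
\begin{equation}\label{5.2}
L_j=\Big\lfloor\frac{(N-1)L\,\hat\sigma_j}{\hat\sigma_1+\dots+\hat\sigma_{N-1}}\Big\rfloor,
\qquad b_j=1-\frac{\kappa\bar\sigma\hat\sigma_j}L .
\end{equation}

\begin{thm}\label{main}
Consider any sequence of cascades satisfying \eqref{1.1} in which
$N\to\infty$ and $L\to\infty$.

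$\bullet$ We always have $LJ^*\geq\kappa\bar\sigma^2-o(1)$.

$\bullet$ If $v\to0$, then $LJ^*=\kappa\bar\sigma^2+o(1)$, and the
control \eqref{5.2} has $LJ=\kappa\bar\sigma^2+o(1)$.

$\bullet$ Conversely, if some sequence of controls has
$LJ=\kappa\bar\sigma^2+o(1)$, then $v\to0$, and these controls satisfy
\begin{equation}\label{5.3}
\frac1N\sum_{j=1}^{N-1}\Big|\frac{L_j}L-\frac{\sigma_j}{\bar\sigma}\Big|\to0,
\qquad
\frac1N\sum_{j=1}^N\big|Lp_j-\kappa\bar\sigma\sigma_j\big|\to0 .
\end{equation}

$\bullet$ If the order of the gates may also be chosen, then the least
damage is $(\kappa\bar\sigma^2+o(1))/L$. The asymptotically optimal
orders are exactly those with $v\to0$.
\end{thm}

\begin{proof}
The first statement follows from Theorems \ref{insens} and \ref{lower}.

For the second, \eqref{5.1} shows that the control \eqref{5.2} has
$L_j/L=\hat\sigma_j/\bar\sigma+o(1)$, uniformly in $j$. Fix
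$\eps<\sigma_*/(4\sigma^*)$ and $n=n(\eps)$. Put
$C=4\kappa(\sigma^*)^2+1$ and
\[
l_j=L_j/L-\eps,\qquad s_j=\kappa\bar\sigma\hat\sigma_j+C\eps .
\]
Consider an interval of at most $3n$ gates, and let $z$ be the largest
$\hat\sigma_j$ on it. Far enough along the sequence we have, on every
such interval, $\sigma_j\leq z$, $l_j\geq z/\bar\sigma-2\eps$ and
\[
s_j\geq\kappa\bar\sigma z+4\kappa\bar\sigma^2\eps
\geq\frac{\kappa z^2}{z/\bar\sigma-2\eps}.
\]
By \eqref{2.5} the design is feasible on the interval. By Theorem
\ref{local}, the capacities \eqref{5.2} and the means
$b_j-(C+1)\eps/L$ give a cycle time of at most 1. By monotonicity and
homogeneity, the control \eqref{5.2} has $\gamma\leq1+2(C+1)\eps/L$.
Now \eqref{2.2} and \eqref{5.1} give
$LJ\leq\kappa\bar\sigma^2+2(C+1)\eps+o(1)$, and $\eps$ is arbitrary.

For the third statement, scale $b$ so that $\gamma=1$, and apply Lemma
\ref{transfer}(ii) with $\eps\to0$ slowly enough. We obtain feasible
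designs with $s_j'\geq Lp_j$ and $l_j'\geq L_j/L$, in which the means of
the differences tend to zero. Theorem \ref{rigid} applies to them and
gives $v\to0$ and \eqref{5.3}.

Finally, $\bar\sigma$ does not depend on the order, and a monotone order
has $v\leq\sigma^*/N$. So the fourth statement follows from the first
three.
\end{proof}

\section{\bf Concluding remarks}
The insensitivity found in \cite{A07} for one large dam thus holds for
cascades of any length under \eqref{1.1}. For identical gates, Theorems
\ref{identical} and \ref{main} show that equal means and equal
capacities are asymptotically optimal as $N,L\to\infty$. By
\eqref{5.3}, the optimal loads $1-p_j$ deviate from a common value by
$o(1/L)$ on average. So the unbalance seen in short lines
\cite{HB,HSB} is of lower order in a long cascade of large dams.

The order of the gates, on the other hand, can matter by an arbitrarily
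large factor. Let $K\geq2$ divide $N$, let $\sigma_j=1$ when $K$ divides
$j$, and let $\sigma_j=1/K$ otherwise. Then $\bar\sigma\leq2/K$. In a
feasible design, one of the $N/K$ consecutive blocks of $K$ gates has
$\sum s_j\leq S=2K\bar s$ and $\sum l_j\leq H=2K\bar l$. This block
contains a gate $x$ with $\sigma_x=1/K$ and $s_x\leq S/(K-1)$. Put
$t=H/S$. Let a path from $x$ to $x$ spend $[0,t]$ at the last gate of
the block if the Wiener increment there exceeds $2H$, and let it stay at
$x$ otherwise. Its expected score is nonpositive, which gives
\[
\E\Big(\frac{w_0(1)}{\sqrt{SH}}-2\Big)^+\leq\frac1{K-1}.
\]
Hence $\bar s\,\bar l/\bar\sigma^2\geq SH/16\to\infty$ as $K\to\infty$.
For large $K$, and then large $N$ and $L$, spreading the erratic gates
evenly is therefore far worse than grouping them.

Theorems \ref{insens}, \ref{identical} and \ref{main} also hold for
blocking after service, with $p_j$ the fraction of time for which gate
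$j$ is not working. In that model the $k$th service at gate $j$ ends at
$D'(j,k)=b_j\xi_{j,k}+\max\{D''(j,k-1),D''(j-1,k)\}$, and the unit leaves
at $D''(j,k)=\max\{D'(j,k),D''(j+1,k-L_j)\}$. By induction, $D''$ is at
most $D$ with capacities $L_j$, and $D'$ is at least $D$ with capacities
$L_j+1$. Theorem \ref{local} and Lemmas \ref{limit} and \ref{transfer}
carry over through these two bounds.

Three questions remain open. The value of $\kappa$ is not known. For a
prescribed order with $v\not\to0$, we have reduced the problem to
\eqref{2.6} but have not solved it explicitly. Finally, our proofs rest
on \eqref{2.2}, and so they do not cover different costs for empty and
for full dams.

\end{document}
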